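# Multicommodity Demand Flow in Trees with Few Rejected Flows per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier showed that Multicommodity Demand Flow in Trees is fixed-parameter tractable with respect to the maximum number of input flows at a node. We ask what happens if only the *rejected* flows at a node are counted. Let $\mathrm{opt}_r$ be the least profit lost by a solution that rejects at most $r$ flows at every node. Computing $\mathrm{opt}_r$ is W[1]-hard with respect to $r$, even for unit demands and unit profits. Nevertheless, for arbitrary profits and capacities, a solution losing at most $(1+\varepsilon)\mathrm{opt}_r$ can be found in fixed-parameter time with respect to $r$, $1/\varepsilon$, and the number of distinct demand values. This solution may itself reject more than $r$ flows at a node. The last parameter can be dropped if capacities may be exceeded by a factor of $1+\varepsilon$.

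**Keywords.** Graph algorithms, call admission control, tree augmentation, fixed-parameter tractability, approximation schemes.

## 1 Introduction

A reasonably dimensioned network serves most of its requests. A node may carry thousands of flows and turn away only a handful. In such a network the profit that is *lost* is more informative than the profit that is earned: a solution can earn almost the optimal profit and still lose many times more than necessary. We study Multicommodity Demand Flow in Trees (MDFT) from this point of view. Here flows with demands and profits compete for the edge capacities of a tree; see Sect. 2 for definitions.

Guo and Niedermeier [10] solved MDFT exactly in time exponential only in the maximum number $k$ of input flows through a node. They closed by asking about the number of *routed* flows through a node. Earlier, Anand et al. [3] had used the total number $\ell$ of rejected flows as the parameter. In a large and busy network all three numbers are large. We therefore ask:

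> *Is it enough that few flows are rejected at each node?*

This number $r$ is at most $\min\{k,\ell\}$, and it can be constant while both $k$ and $\ell$ grow with the input. To our knowledge, its parameterized complexity has not been studied.

Recall that a fixed-parameter algorithm runs in $g(\kappa)\cdot|I|^{O(1)}$ time on an input $I$ with parameter $\kappa$, and that W[1]-hard problems are not expected to have one [8]. For exact solutions the answer to our question is negative: the problem is W[1]-hard, even for unit demands and unit profits (Theorem 6).

Our main result is that the answer becomes positive once an error $\varepsilon$ is allowed. Suppose there are $\Delta$ distinct demand values. In $g(r,\varepsilon,\Delta)\cdot|I|^{O(1)}$ time we find a feasible solution that loses at most $1+\varepsilon$ times as much as any solution rejecting at most $r$ flows per node (Theorem 2). Profits, capacities, and the tree are unrestricted. For arbitrary demands, the same guarantee holds without the parameter $\Delta$ if capacities may be exceeded by a factor of $1+\varepsilon$ (Theorem 5). The running times are doubly exponential in $r/\varepsilon$ for general profits, and exponential in $(r/\varepsilon)\log(r\Delta/\varepsilon)$ or $(r/\varepsilon)\log(r/\varepsilon)$, respectively, for unit profits.

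## 2 Problem Definition and Previous Results

We consider MDFT in the following form.

**Input:** A tree $T$ with integer edge capacities $c(e)>0$, and a collection $F$ of $m$ flows. Each flow $f$ is a path in $T$ with at least one edge, an integer demand $d(f)>0$, and a rational profit $p(f)>0$.

**Task:** Find a rejection set $R\subseteq F$ with minimum *loss* $p(R)$.

Here $R$ is a *rejection set* if the remaining flows respect all capacities. Let $F_v$ and $F_e$ be the sets of flows containing node $v$ and edge $e$. Define the *overload* of $e$ as $q(e):=\max\{0,d(F_e)-c(e)\}$. Then $R$ is a rejection set if and only if
$$d(R\cap F_e)\ge q(e)\quad\text{for every edge } e. \tag{1}$$
The *load* of $R$ is $\max_v|R\cap F_v|$. For an integer $r\ge1$, let $\mathrm{opt}_r$ be the minimum loss of a rejection set of load at most $r$, or $\infty$ if there is none. If some optimal rejection set has load at most $r$, then $\mathrm{opt}_r$ is the true optimum.

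Approximation algorithms for the routed profit, such as [5,11], give no multiplicative guarantee for the loss. The same holds for the algorithms of Martínez-Muñoz and Wiese [14] that approximate the number of routed flows in fixed-parameter time. Three lines of work do apply to the loss.

First, there are the exact algorithms mentioned above. The algorithm of [10] has exponential factor $2^k$. That of [3], for unit demands and profits, has exponential factor $2^\ell\,\ell!$.

Second, on a *path* with unit profits, (1) is the Unsplittable Flow Cover problem. Cristi, Mari, and Wiese [7] proved it W[1]-hard with respect to $\ell$. They gave fixed-parameter algorithms for few distinct demands and for slightly relaxed requirements, as well as a $(1+\varepsilon)$-approximation in $g(\ell)\,|I|^{O_\varepsilon(1)}$ time. All of these use the global parameter $\ell$.

Third, for unit demands and overloads, (1) is Weighted Tree Augmentation. This problem is APX-hard even with unit profits [13], and it has a randomized 1.49-approximation [6]. Sets of load at most $r$ are exactly the *$r$-thin* sets on which the algorithms of Traub and Zenklusen [16,17] are built. They optimize over such sets by a dynamic program that is polynomial for each fixed $r$. Similarly, restricting the tables of [10] to at most $r$ rejected flows per node gives an $|I|^{O(r)}$-time algorithm for MDFT. Our scheme removes $r$ from the exponent, and Theorem 6 shows that an exact algorithm cannot do so unless FPT = W[1].

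We use shifting [12] and color-coding [2,15]. The idea of paying more than once for a path that crosses a cut also appears in [1,7].

## 3 The Algorithm

The aim is to avoid recording *which* flows cross an edge. We group the flows into bands of comparable profit and process the bands from cheap to expensive. Cheaper flows are bought again on each side of a cut. More expensive flows are remembered only by their total demand. Flows of the current band are chosen in batches of bounded size by solving 2-SAT formulas.

We first fix notation, then describe the dynamic program and analyze it. Finally, we treat arbitrary demands.

### 3.1 Agreements and Basic Tools

We allow arbitrary *requirements* $q(e)\ge0$ in (1), since Sect. 3.4 needs this. A set satisfying (1) is then called a *cover*, and $p(R)$ is its *cost*.

**Moving requirements to nodes.** Root $T$ anywhere. Subdivide each edge $e$ by a node with requirement $q(e)$. Replace every node with more than two children by a binary tree. All nodes other than the subdivision nodes have requirement 0. Attach a *dummy edge* above the root and below every leaf; the outer ends of these edges do not count as nodes. Let $V$ be the resulting node set.

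A flow is now the node set of the path between the first and the last subdivision node on its route. These two nodes, which may coincide, are its *ends*. A set $A$ of flows *covers* a node $v$ if $d(A\cap F_v)\ge q(v)$. The covers are unchanged, and their loads do not increase. A node with two child edges has requirement 0 and is not an end of any flow.

**Regions.** Let $T[a]$ be the set of nodes below the edge $a$. If $b$ equals $a$ or lies below $a$, the pair $(a,b)$ defines the *region* $X(a,b):=T[a]\setminus T[b]$. Its *spine* consists of the nodes on the path between $a$ and $b$. Only $a$ and $b$ can connect the region to the rest of the tree. Every $T[a]$, including $V$, is a region with a dummy edge as $b$.

For $h\ge0$, a set $A$ *serves* $(X,h)$ if $d(A\cap F_v)+h\ge q(v)$ on the spine of $X$ and $A$ covers all other nodes of $X$. We call $h$ the *help*. If $A$ serves $(X(a,b),h)$, then it also serves $(X(a',b'),h)$ whenever $a'$ and $b'$ lie on the path from $a$ to $b$.

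**Dissections.** Let $X=X(a,b)$ be nonempty. Choose $l\ge0$ dummy edges, different from $b$, that hang below nodes of $X$. The *frame* is the union of the paths from $a$ to $b$ and from $a$ to the chosen edges. Exactly $l$ nodes have both child edges in the frame; these are the *forks*. They split the frame into $2l+1$ descending sequences of edges, the *segments*.

On each segment, place two or more *markers* on edges in weakly descending order. The first marker is on the first edge of the segment, and the last marker is on its last edge. Consecutive markers $x,x'$ of a segment bound the *cell* $X(x,x')$. The cells and the forks partition $X$, and we call this partition a *dissection*.

A cell is *central* if its segment lies on the path from $a$ to $b$. A central cell meets the spine of $X$ exactly in its own spine, and the other cells avoid it. Given help $h$ for $X$, central cells *inherit* help $h$ and the others inherit help 0.

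**Bands.** The algorithm receives an integer $K\ge96r$, a number $\delta\in(0,1]$, and thresholds $\theta_t=K^{t-1}\theta_1$ such that all profits lie in $(\theta_1,\theta_{B+1}]$. For $1\le t\le B$, *band* $t$ consists of the flows with $\theta_t<p(f)\le\theta_{t+1}$. For such a flow we write $\theta(f):=\theta_t$. Put
$$\Lambda:=\lceil 27KB/\delta\rceil .$$
Let $H$ be the set of sums of at most $r$ demand values, with repetitions allowed. Then $0\in H$ and $|H|\le(\Delta+1)^r$.

### 3.2 Dynamic Programming Algorithm

Stage $t=0,\dots,B$ fills a table $D_t$. For a region $X$ and $h\in H$, the entry $D_t(X,h)$ is either undefined or a set of flows from bands at most $t$ that serves $(X,h)$. Empty regions always receive the entry $\emptyset$. In stage 0, the entry is $\emptyset$ if $\emptyset$ serves $(X,h)$, and it is undefined otherwise.

Consider a stage $t\ge1$ and write $\theta:=\theta_t$. The *pool* is the family of all defined entries of $D_{t-1}$. An edge $s$ is *expensive* if no pool set of cost at most $4r\theta$ covers all of $T[s]$. An expensive edge is *lowest* if no expensive edge lies strictly below it. For each lowest expensive edge $s$, fix one dummy edge below it, its *tip*. This is a *tip of $X$* if $T[s]$ is contained in $X$ and avoids the spine of $X$.

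We process the regions in order of increasing size. The entry $D_t(X,h)$ is a cheapest candidate produced by the following two cases, if there is any.

**Case 1: joining smaller regions.** Take any dissection of $X$ into at most five cells that are proper subsets of $X$. Look up the entries of $D_t$ for these cells with their inherited help. If all are defined, their union is a candidate. It serves $(X,h)$ because forks have requirement 0.

**Case 2: choosing flows from band $t$.** This case is used only if $X$ has at most $K+\Lambda$ tips. We enumerate all *patterns*. A pattern specifies:

- at most $K$ tips of $X$, and thereby a frame;
- a positive number of cells for each segment, at most $4K+1$ in total;
- for each cell, a *budget* in $\{0,r\theta,2r\theta,\dots,(\Lambda+5)r\theta\}$;
- at most $2K$ *slots*, with pairwise different colors from $\{1,\dots,2K\}$. Each slot has two markers, a demand value, and a *cap* in $\{\theta,2\theta,\dots,K\theta\}$.

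A pattern fixes the order of the markers but not the positions of the inner ones. Joining consecutive markers by their cells, and joining each fork to the three markers next to it, gives an abstract tree. A slot *spans* the cells on the path between its two markers in this tree. However the markers are placed, the spines of these cells lie on the path in $T$ between the slot's markers. The *total help* of a cell is its inherited help plus the demand values of the slots that span it.

We also enumerate a family of colorings of band $t$ with $2K$ colors, such that any at most $2K$ flows receive different colors in some member. Such a family can be constructed deterministically in $2^{O(K)}m^{O(1)}$ time [2,15].

Given a pattern and a coloring, a placement of the markers is *valid* if the following hold.

(i) Each cell is served, with its total help, by a pool set whose cost is at most the cell's budget.

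(ii) For each slot, either no node lies between its markers, or some flow of band $t$ contains all nodes between them, has the slot's color and demand value, and has profit at most the slot's cap.

If a valid placement exists, we take the union of these pool sets and flows as a candidate. The slot flows are pairwise different because of their colors. They occur in no pool set because of their band. Thus they do provide the help attributed to them, and the candidate serves $(X,h)$. Its cost is at most the sum of all budgets and caps.

**Lemma 1** *For a given pattern and coloring, one can find a valid placement, or decide that none exists, in time polynomial in $K$, $|H|$, and $|I|$.*

**Proof.** For each marker $x$ and each edge $e$ of its segment, introduce a Boolean variable meaning "$x$ is placed at or below $e$". Unit clauses and implications express that each marker has a position, that the outer markers are fixed, and that the order is respected.

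Each condition in (i) and (ii) concerns two markers $x,x'$. If it holds for two positions, then it holds for any two positions between them, taken in the same order. Suppose it fails for the positions $(e,e')$. Then $e\ne e'$, since $\emptyset$ is in the pool.

Say that $x$ is *beyond* $e$ if it is placed at $e$ or on the side of $e$ that does not contain $e'$. Define "$x'$ is beyond $e'$" symmetrically. In a valid placement these two statements cannot both hold. Each of them says that a marker is at or below a given edge of its segment, or at or above it. Hence each is a literal or a constant, and we add the clause that forbids their conjunction.

All these clauses are necessary for validity. Together they exclude every failing pair of positions, so they are also sufficient. The result is a 2-SAT formula, which can be solved in linear time [4]. □

The algorithm returns the cheapest defined entry among $D_0(V,0),\dots,D_B(V,0)$. Every such entry is a cover.

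### 3.3 Main Result

**Theorem 2** *Given an MDFT instance with $\Delta$ distinct demand values, an integer $r\ge1$, and $\varepsilon\in(0,1]$, one can deterministically compute a rejection set of loss at most $(1+\varepsilon)\mathrm{opt}_r$ in $(K\Delta)^{O(K)}\cdot|I|^{O(1)}$ time, where $K=2^{O(r/\varepsilon)}$. If all profits are equal, then $K=O(r/\varepsilon)$. The same holds for covers with arbitrary requirements, provided that a cover of load at most $r$ exists.*

Fix a cover $R^*$ of load at most $r$. A region $X$ is *$t$-clean* if every flow of $R^*$ from a band above $t$ either avoids $X$ or meets it exactly in its spine. Let $h_t(X)\in H$ be the total demand of those that meet it. Every cell $Y$ of a dissection of a $t$-clean region $X$ is $t$-clean. If $Y$ is nonempty, then $h_t(Y)$ is the help it inherits from $h_t(X)$.

Let $n_t(X)$ count the ends in $X$ of the band-$t$ flows of $R^*$, where every flow has two ends even if they coincide. Let $\omega_t(X)$ be the same count with each end of $f$ weighted by $p(f)/2$. Define additive functions on node sets by
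$$\mu_0:=0,\qquad \mu_t:=(1+\delta/B)\,\mu_{t-1}+\omega_t+48r\theta_t\,n_t .$$
Finally, let $\partial_tX$ be the set of band-$t$ flows of $R^*$ that meet both $X$ and its complement. Each of them crosses one of the two edges bounding $X$. Therefore $|\partial_tX|\le2r$, and
$$p(\partial_tX)+7r\theta_t\le 3rK\theta_t=3r\theta_{t+1}. \tag{2}$$

**Lemma 3** *If $t\ge1$ and $X$ is $t$-clean, then $D_t(X,h_t(X))$ is defined and has cost at most $\mu_t(X)+p(\partial_tX)+7r\theta_t$.*

**Proof.** We use induction on $t$. Write $\theta:=\theta_t$ and $\mu:=\mu_{t-1}$. Call the band-$t$ flows of $R^*$ *heavy*. We may assume the following.

(∗) For every $(t-1)$-clean region $Y$, some pool set of cost at most $\mu(Y)+3r\theta$ serves $(Y,h_{t-1}(Y))$.

For $t>1$ this follows from the induction hypothesis and (2). For $t=1$ the set $\emptyset$ works, because $R^*$ is a cover and its flows meet a 0-clean region only in the whole spine.

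The claim is trivial for empty $X$. Otherwise, put
$$\nu(X):=\frac{n_t(X)}{K}+\frac{\mu(X)}{\Lambda r\theta}.$$
Call $X$ *small* if $\nu(X)\le1$, and *large* otherwise. In Steps 1–3 we assume that $X$ is small and write $N:=n_t(X)\le K$.

*Step 1: Case 2 is applied to $X$.* Let $s$ be a lowest expensive edge whose tip is a tip of $X$. Suppose that $T[s]$ contains no end of a heavy flow. Then no heavy flow meets $T[s]$. No flow of $R^*$ from a higher band meets it either, since $X$ is $t$-clean. So $T[s]$ is $(t-1)$-clean with help 0. As $s$ is expensive, (∗) gives $\mu(T[s])>r\theta$.

The sets $T[s]$ of different lowest expensive edges are disjoint. Hence $X$ has at most $N+\mu(X)/(r\theta)\le K+\Lambda$ tips.

*Step 2: a dissection that isolates the heavy ends.* For each end $v\in X$ of a heavy flow, consider the path from the spine of $X$ down to $v$. If it contains an expensive edge, take the last one and choose the tip of a lowest expensive edge at or below it. This is a tip of $X$. The chosen tips, at most $N$ in number, define a frame that contains all expensive edges of all these paths.

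Let $y$ be the last frame node on the path to $v$. If $y=v$, then $y$ has only one child edge. If $y\ne v$, then the next edge $s$ of the path is outside the frame and hence not expensive. In either case $y$ is not a fork.

For every such $y$, place markers on the two frame edges at $y$, unless these edges already carry markers. This gives at most $(2N+1)+2N=4N+1$ cells. Each nonempty cell $Y$ is of one of three kinds:

(a) $Y$ contains no end of a heavy flow;

(b) $Y$ is a single node;

(c) $Y=\{y\}\cup T[s]$, where $q(y)=0$ and $s$ is not expensive.

A heavy flow that meets a cell of kind (a) must enter through one bounding edge and leave through the other. Therefore the cells of kinds (a) and (b) are $(t-1)$-clean.

*Step 3: a pattern for this dissection.* At most $N+2r\le2K$ heavy flows meet $X$. Take a coloring that gives them different colors.

Consider such a flow $f$ that contains the spine of some nonempty cell. The nonempty cells whose spines it contains lie one after another along $f$. Create a slot with the two outermost markers of these cells and with the color and demand of $f$. Its cap is $p(f)$ rounded up to a multiple of $\theta$. The flow $f$ witnesses (ii). Moreover, the slot spans a nonempty cell exactly if $f$ contains the spine of that cell.

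Give each cell $Y$ the budget $\mu(Y)+4r\theta$, rounded up to a multiple of $r\theta$. This is allowed because $\mu(Y)\le\Lambda r\theta$. A cell of kind (a) or (b) has total help $h_{t-1}(Y)$, so (i) follows from (∗). For kind (c), (i) holds because $s$ is not expensive. Empty cells are served by $\emptyset$.

Thus this pattern has a valid placement, and Case 2 produces a candidate. The caps sum to at most $\omega_t(X)+p(\partial_tX)+(N+2r)\theta$. The budgets sum to at most $\mu(X)+5r\theta(4N+1)$. Consequently, for small $X$,
$$p\big(D_t(X,h_t(X))\big)\le\mu(X)+\omega_t(X)+21r\theta\,n_t(X)+p(\partial_tX)+7r\theta. \tag{3}$$
This proves the claim for small regions.

*Step 4: large regions.* We first check that a single node $z$ has $\nu(\{z\})\le1$. It lies on at most $r$ flows of $R^*$, so $n_t(\{z\})\le2r$. Since $(1+\delta/B)^B<3$ and $K\ge96r$, we also have
$$\mu(\{z\})\le3r\,(\theta+96r\theta/K)\le6r\theta.$$
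Hence $\nu(\{z\})\le2r/K+6/\Lambda\le1$.

Now let $X$ be large. Choose a centroid $z\in X$, so that every component of $X\setminus\{z\}$ has $\nu$-value at most $\nu(X)/2$. If $z$ has two child edges, a frame with at most two added dummy edges makes $z$ a fork. Otherwise, a frame with at most one added dummy edge passes through $z$, and two additional markers make $\{z\}$ a cell. Either way we obtain a dissection considered in Case 1, in which every cell is small or has at most half the $\nu$-value of $X$.

Repeat this on all large cells. For $i\ge0$, the dissected regions with $\nu$-value in $(2^i,2^{i+1}]$ are pairwise disjoint, so there are at most $\nu(X)/2^i$ of them. Thus at most $2\nu(X)$ regions are dissected in total. The process ends with at most $1+8\nu(X)\le9\nu(X)$ disjoint small $t$-clean regions.

By Case 1, the entry for $X$ is defined and costs at most the sum of their entries. By (3) and (2), this sum is at most
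$$\mu(X)+\omega_t(X)+21r\theta\,n_t(X)+27rK\theta\,\nu(X)
=\Big(1+\frac{27K}{\Lambda}\Big)\mu(X)+\omega_t(X)+48r\theta\,n_t(X).$$
By the choice of $\Lambda$, this is at most $\mu_t(X)$. □

**Proof of Theorem 2.** In MDFT the set $F$ is always a rejection set, and we return it if nothing is found. So assume that $R^*$ attains $\mathrm{opt}_r<\infty$. If $R^*=\emptyset$, stage 0 finds it. Otherwise, let $t$ be the highest band that meets $R^*$. Then $V$ is $t$-clean, $h_t(V)=0$, and $\partial_tV=\emptyset$. Unfolding $\mu_t$ in Lemma 3 shows that the returned cover costs at most
$$\exp(\delta)\Big(p(R^*)+103r\sum_{f\in R^*}\theta(f)\Big). \tag{4}$$
Put $\delta:=\varepsilon/5$. It remains to choose the bands.

If all profits are equal, scale them to 1. Take $K:=\lceil103r/\delta\rceil$, $B:=1$, and $\theta_1:=1/K$. Then (4) is at most $\exp(\delta)(1+\delta)p(R^*)\le(1+\varepsilon)p(R^*)$.

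For general profits, try every possibility $W$ for the largest profit in $R^*$. Disallow flows of larger profit, and raise all profits below $\delta W/m$ to that value. For the right $W$, this increases $p(R^*)$ by a factor of at most $1+\delta$. Scale the profits into $[2,2m/\delta]$.

Take $M:=\lceil206r/\delta\rceil$ and $K:=2^M$. Run the algorithm with $\theta_1:=2^{-j}$ for each $j=0,\dots,M-1$; in each run $B=O(\log(m/\delta))$ bands suffice. As $j$ varies, $\theta(f)$ runs through the $M$ largest powers of two below $p(f)$, and these sum to less than $2p(f)$. Hence for some $j$,
$$103r\sum_{f\in R^*}\theta(f)\le\frac{206r}{M}\,p(R^*)\le\delta\,p(R^*).$$
The best cover over all runs therefore costs at most $\exp(\delta)(1+\delta)^2\,\mathrm{opt}_r\le(1+\varepsilon)\mathrm{opt}_r$.

As for the running time, each stage has $|H|\cdot|I|^{O(1)}$ entries. Case 1 takes polynomial time per entry. Case 2 considers $(\Lambda\Delta)^{O(K)}$ patterns and $2^{O(K)}m^{O(1)}$ colorings, and applies Lemma 1 to each pair. Since $1/\delta\le K$, we have $\Lambda\le K^{O(1)}\ln(2m)$. The inequality $(\ln x)^i\le i!\,x$, valid for $x\ge1$, then gives $\Lambda^{O(K)}\le K^{O(K)}m$. The total time is $(K\Delta)^{O(K)}|I|^{O(1)}$. □

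With $r:=\ell$ and $\varepsilon:=1/(\ell+1)$, the error for unit profits is less than one flow. So the theorem contains the tractability statement of [3], and it extends that of [7] for few demand values from paths to trees.

**Corollary 4** *For unit profits, a rejection set of size at most $\ell$ can be found, if one exists, in $(2\ell\Delta)^{O(\ell^2)}\cdot|I|^{O(1)}$ time.*

### 3.4 Arbitrary Demands with Slightly Enlarged Capacities

The parameter $\Delta$ cannot simply be dropped from Theorem 2 unless FPT = W[1]. Otherwise the argument for Corollary 4 would solve Unsplittable Flow Cover in fixed-parameter time with respect to $\ell$, although it is W[1]-hard [7]. (To write a feasible instance of that problem as MDFT, double all demands and use capacities $2(d(F_e)-q(e))+1$, computed from the original values.) A little extra capacity removes this obstacle.

**Theorem 5** *Given any MDFT instance, an integer $r\ge1$, and $\varepsilon\in(0,1]$, one can compute in $2^{2^{O(r/\varepsilon)}}\cdot|I|^{O(1)}$ time a set $R\subseteq F$ such that*
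$$p(R)\le(1+\varepsilon)\mathrm{opt}_r\qquad\text{and}\qquad d(F_e\setminus R)\le(1+\varepsilon)c(e)\ \text{ for every edge } e.$$
*If all profits are equal, the time is $(2r/\varepsilon)^{O(r/\varepsilon)}\cdot|I|^{O(1)}$.*

**Proof.** We work in the original tree and may assume $\mathrm{opt}_r<\infty$, returning $F$ if nothing is found. A flow whose demand exceeds the capacity of one of its edges belongs to every rejection set. Reject and delete all such flows, and recompute the overloads. Now $d(f)\le c(e)$ for all $f\in F_e$. Let $R^*$ be a cheapest rejection set of load at most $r$ in the remaining instance.

Put $\delta:=\varepsilon/3$, $\rho:=\lceil r/\delta\rceil$, and $L:=\lceil1/\delta\rceil$. Define *levels* by $\lambda(e):=\lfloor\log_\rho c(e)\rfloor$ and $\lambda(f):=\lfloor\log_\rho d(f)\rfloor$. Partition the integers into blocks of $L$ consecutive numbers; there are $L$ ways to do so. For each block $J$ that contains the level of an edge, form the following covering instance $I_J$.

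- An edge with level in $J$ has requirement $\max\{0,q(e)-\delta c(e)\}$. All other edges have requirement 0.
- The flows are those with level in $J$ or equal to $\min J-1$. The demand of $f$ is rounded down to a multiple of $\rho^{\lambda(f)-1}$.

The instance $I_J$ has at most $(L+1)\rho^2$ demand values.

We claim that the flows of $R^*$ present in $I_J$ form a cover of $I_J$. Let $\lambda(e)\in J$ and $f\in R^*\cap F_e$, so that $\lambda(f)\le\lambda(e)$. If $f$ is present, rounding reduces its demand by less than $c(e)/\rho$. If it is absent, then $\lambda(f)\le\lambda(e)-2$, and its whole demand is less than $c(e)/\rho$. At most $r$ flows are concerned, so the total deficit on $e$ is at most $\delta c(e)$. This proves the claim.

Apply Theorem 2 with error $\delta$ to each $I_J$, and take the union of the covers. On every edge $e$, the union has true demand at least $q(e)-\delta c(e)$. The flows that remain therefore use at most $(1+\delta)c(e)$.

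A flow occurs in at most two instances. It can occur in two only if its level is the last one of its block, which happens for one of the $L$ partitions. For the best partition, the union thus costs at most $(1+\delta)(1+1/L)p(R^*)\le(1+\varepsilon)p(R^*)$. Since each $I_J$ has $(2r/\varepsilon)^{O(1)}$ demand values, the time bounds follow from Theorem 2. □

## 4 Hardness of the Exact Problem

We now show that the error $\varepsilon$ in Theorem 2 is necessary. The reduction combines the row and column structure of Grid Tiling (see [8]) with leaf matchings in the spirit of Frederickson and JáJá [9].

**Theorem 6** *Unless FPT = W[1], no algorithm finds a rejection set of loss at most $\mathrm{opt}_r$ in $g(r)\cdot|I|^{O(1)}$ time, and no algorithm computes $\mathrm{opt}_r$ in such time. This holds even if all demands, profits, and overloads equal 1. Moreover, time $g(r)\cdot|I|^{o(r)}$ for either task would solve $\kappa$-Clique on graphs $G$ in $g'(\kappa)\cdot|G|^{o(\kappa)}$ time.*

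**Proof.** Let $G$ be a graph with at least one edge, and let $\kappa\ge2$. For $1\le i,j\le\kappa$, let $S_{ij}$ consist of all pairs $(u,u)$ of vertices if $i=j$, and of all ordered pairs of adjacent vertices if $i\ne j$. Then $G$ has a $\kappa$-clique if and only if there are vertices $u_1,\dots,u_\kappa,v_1,\dots,v_\kappa$ with $(u_i,v_j)\in S_{ij}$ for all $i,j$.

*The tree.* For every position $(i,j)$ and every $(u,v)\in S_{ij}$ we build a gadget. It has a node $z$ adjacent to two leaves $a_1,a_4$ and to a node $y$. The node $y$ is adjacent to four leaves $a_2,a_3,b_1,b_2$.

The nodes $z$ of all gadgets form a path, the *backbone*, ordered lexicographically by $(i,j)$. We add one node at the start of the backbone, with leaves $s_1,\dots,s_\kappa,t_1,\dots,t_\kappa$. We add another at its end, with leaves $s'_1,\dots,s'_\kappa,t'_1,\dots,t'_\kappa$.

*The flows.* All flows join two leaves.

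- Each gadget has the *inner flows* $a_1a_2$, $a_2a_3$, $a_3a_4$, and $b_1b_2$.
- *Row flows* join $a_4$ of a gadget at $(i,j)$ to $a_1$ of every gadget at $(i,j+1)$ with the same $u$. They also join $s_i$ to every $a_1$ at $(i,1)$, and $s'_i$ to every $a_4$ at $(i,\kappa)$.
- *Column flows* join $b_2$ of a gadget at $(i,j)$ to $b_1$ of every gadget at $(i+1,j)$ with the same $v$. They also join $t_j$ to every $b_1$ at $(1,j)$, and $t'_j$ to every $b_2$ at $(\kappa,j)$.

Every edge lies on some flow. For the backbone, this follows by tracing row 1 with a non-isolated vertex $u$. Take two copies of every flow, with unit demand and profit, and set $c(e):=|F_e|-1\ge1$. All overloads are then 1.

Let $r:=2\kappa+2$, and let $2P$ be the number of leaves. Every rejection set has at least $P$ flows, and one with exactly $P$ flows is a perfect matching of the leaves.

*From a clique to a rejection set.* Given suitable $u_i$ and $v_j$, call the gadget for $(u_i,v_j)$ at position $(i,j)$ *active*. In active gadgets, reject $a_2a_3$. In all other gadgets, reject $a_1a_2$, $a_3a_4$, and $b_1b_2$. Also reject the row and column flows that link the active gadgets to each other and to the leaves $s_i,s'_i,t_j,t'_j$. Using one copy of each flow, this is a perfect matching.

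Each edge $zy$ is covered by a column flow or by $a_1a_2$. Every row and every column crosses each backbone edge exactly once. A node $z$ thus lies on $2\kappa$ rejected flows arriving along the backbone and on two more from its own gadget. The first and last backbone nodes lie on $2\kappa$ rejected flows, each node $y$ on three, and each leaf on one. Hence $\mathrm{opt}_r=P$.

*From a rejection set to a clique.* Take any rejection set of size $P$, of arbitrary load. In each gadget, the leaves $a_2$ and $a_3$ are matched either to each other or to $a_1$ and $a_4$. In the first case both $a_1$ and $a_4$ are matched by row flows, and we call the gadget *row-active*. Similarly, either $b_1$ is matched to $b_2$, or both are matched by column flows and the gadget is *column-active*.

Starting from $s_i$, induction on $j$ shows that each position $(i,j)$ has exactly one row-active gadget, and that these gadgets share their first component $u_i$. Likewise, each position $(i,j)$ has exactly one column-active gadget, with second component $v_j$.

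A row-active gadget must also be column-active. Otherwise the four leaves at $y$ would be matched among themselves, and the edge $zy$ would be uncovered. Therefore $(u_i,v_j)\in S_{ij}$ for all $i,j$, and $G$ has a $\kappa$-clique.

So if $G$ has a $\kappa$-clique then $\mathrm{opt}_r=P$, and otherwise every rejection set has more than $P$ flows. The construction takes polynomial time and $r=O(\kappa)$. Since Clique is W[1]-hard [8], the theorem follows. □

## 5 Conclusion

Counting only the rejected flows at a node destroys the exact tractability of MDFT, unless FPT = W[1]. For few demand values, or with slightly enlarged capacities, it still allows an approximation scheme for the lost profit whose polynomial degree depends on neither $r$ nor $\varepsilon$.

The dependence on $r/\varepsilon$ is doubly exponential for general profits, so the result is one of classification rather than a practical method. We do not know whether a single exponential suffices. We also leave open whether arbitrary demands admit a $(1+\varepsilon)$-approximation without extra capacity in $g(r,\varepsilon)\,|I|^{O_\varepsilon(1)}$ time. Finally, the algorithms of [16,17] search for a thin set that *improves* a current solution. Speeding up that search would require an error bounded by the cost of the thin set alone, which Theorem 2 does not provide.
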